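# Learning Formulas and Automata with a Semi-Random Membership Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider learning from a membership oracle that is unreliable on a random set of instances, where its answers are chosen by an adaptive adversary. The model includes incomplete membership queries and persistent classification noise. Splitting each instance into a prefix and a suffix associates $n+1$ matrices with a Boolean function on $\{0,1\}^n$. Suppose that each matrix is covered by $s$ monochromatic rectangles, or that each has real rank at most $s$. We show that the function is then PAC learnable under every distribution, from this oracle and correctly labeled examples. The time is polynomial in $n$, $s$, $1/\epsilon$ and $1/\gamma$, where $\gamma$ is the oracle's advantage. The first class contains all functions having both a small DNF and a small CNF. The second contains decision trees and $O(\log n)$-term DNF formulas.

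Using correct equivalence queries with unrestricted hypotheses, we also exactly identify the second class in polynomial time. For constant $\gamma$, we exactly identify functions whose DNF and CNF have total size $m$ in time $\mathrm{poly}(m)\,n^{O(\log\log n)}$.

## 1 Introduction

Several central concept classes are known to be efficiently learnable only with membership queries. They include deterministic finite automata [Ang87], DNF formulas with $O(\log n)$ terms [BR92], multiplicity automata [BBB+00], and the class CDNF of functions having both a small DNF and a small CNF [Bsh95]. The algorithms for these classes use each answer to choose later queries, so one wrong answer can ruin a run.

Repeating a query does not help when faults persist. Goldman, Kearns and Schapire [GKS90] studied an oracle that is wrong on a random set of instances. Angluin and Slonim [AS94] studied one that answers "I don't know" on such a set, and learned monotone DNF with it. Goldman and Mathias [GM92] then treated $k$-term DNF for constant $k$. They asked whether more terms can be handled and whether other query-learnable classes remain learnable, and they proposed studying further noise models.

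For missing answers, Bshouty and Eiron [BE02] learned monotone DNF from a teacher who rarely replies, and Bshouty and Owshanko [BO01] learned deterministic automata. For wrong answers, there are algorithms under the uniform distribution for automata [RR95], DNF formulas [JSS99] and decision trees [GKK08]. Bisht, Bshouty and Khoury [BBK08], following Angluin et al. [AKST97], showed that learnable classes closed under projection tolerate polynomially many faulty instances. A constant fault rate, however, produces exponentially many. Simon [Sim04] and Feldman and Shah [FS09] exhibited classes for which random omissions do prevent efficient learning, the latter under cryptographic assumptions.

We work with a *semi-random* oracle. Chance decides where the oracle may omit or lie, and an adversary who watches the learner decides what it says there. Thus the learner cannot remove the noise by averaging and subtracting a known bias. This is a query analogue of Sloan's malicious misclassification noise [Slo88] and of semi-random graph models [BS95, FK01].

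Our main result (Theorem 2) is a polynomial-time, distribution-free PAC algorithm using this oracle. It applies whenever the prefix-suffix matrices of the target, in the given variable order, have polynomial cover number or polynomial real rank. The cover condition holds for CDNF. It also holds, on strings of length $n$, for every language such that both it and its complement have small nondeterministic automata. We know of no published polynomial-time algorithm for CDNF under arbitrary distributions with a constant rate of missing or wrong answers.

We also obtain exact identification from correct equivalence queries with unrestricted hypotheses. Under the rank condition this takes polynomial time (Theorem 3). In particular, $k$-term DNF formulas are identified in time polynomial in $n$ and $2^k$, which answers the first question of Goldman and Mathias in a stronger fault model. For CDNF and an oracle with constant advantage, the time is polynomial in the formula sizes and $n^{O(\log\log n)}$ in the number of variables (Theorem 4).

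The key step is a procedure that takes any large set of unlabeled instances and labels almost all of them correctly, by asking about strings that join the prefix of one instance to the suffix of another. We then run many copies of a noise-free learner on disjoint parts of the instance space, so that their queries can be corrected together.

## 2 Definitions

The target is a function $f:\{0,1\}^n\to\{-1,+1\}$. For $0\le i\le n$, its *matrix at cut $i$* has a row for each $u\in\{0,1\}^i$, a column for each $v\in\{0,1\}^{n-i}$, and entries $f(uv)$. A *rectangle* is the product of a set of rows and a set of columns. The *cover number* of a sign matrix is the least number of monochromatic rectangles, possibly overlapping, that cover all its entries.

We write $f\in\mathrm{COV}(s)$ if every cut matrix has cover number at most $s$, and $f\in\mathrm{RANK}(s)$ if every cut matrix has real rank at most $s$. The learner is told $s$ and which condition holds. We call a matrix satisfying that condition *$s$-simple*. Deleting or repeating rows and columns preserves simplicity. Hence the restriction $f_w(x)=f(wx)$ to a prefix $w$ stays in the class.

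A subcube is a rectangle at every cut. So a function with an $a$-term DNF and a $b$-clause CNF is in $\mathrm{COV}(a+b)$, and a decision tree with $s$ leaves is in $\mathrm{RANK}(s)$. A state of a nondeterministic automaton also defines a rectangle, formed by the prefixes that reach it and the suffixes accepted from it. So if a language and its complement have automata with $a$ and $b$ states, its restriction to length $n$ is in $\mathrm{COV}(a+b)$. Finally, any function of $k$ terms has at most $2^k$ distinct rows at each cut, and is in $\mathrm{RANK}(2^k)$.

A *semi-random membership oracle with advantage $\gamma$* works as follows. Before learning begins, each instance $x$ receives a hidden number $\xi(x)\in[-1,1]$. These numbers are independent, need not be identically distributed, and satisfy $\mathbf E\,\xi(x)\ge\gamma$. On query $x$, an adversary returns any rational $g\in[-1,1]$ of polynomial length with

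$$f(x)\,g\ \ge\ \xi(x).$$

The adversary knows $f$, $\xi$ and everything the learner has done so far. The learner knows $\gamma$. The following oracles are special cases, even when the fault probability varies with $x$.

1. *Omissions with probability at most $p<1$.* Read "I don't know" as $0$. Then $\xi\in\{0,1\}$ and $\gamma=1-p$.
2. *Errors with probability at most $\eta<1/2$.* Here $\xi\in\{-1,1\}$ and $\gamma=1-2\eta$.
3. *False negatives with probability at most $p<1$.* Read "no" as $-(1-p)/2$, and take $\gamma=(1-p)/2$.

In *PAC learning*, the learner also receives examples $(x,f(x))$ drawn from an unknown distribution $\mathcal D$. With probability $1-\delta$ it must output a hypothesis with error at most $\epsilon$ under $\mathcal D$. In *exact identification* it instead asks equivalence queries, which return either "yes" or an adversarially chosen true counterexample. Hypotheses are arbitrary circuits. Probabilities are over $\xi$, the examples and the learner's coins.

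For matrices, $\circ$ is the entrywise product, $\langle A,B\rangle=\sum A_{jl}B_{jl}$, and $J$ is the all-ones matrix. The order $\ge$ is entrywise and $\succeq$ is the semidefinite order. The operator norm and trace norm satisfy $|\langle A,B\rangle|\le\|A\|\,\|B\|_{\rm tr}$.

We use the ellipsoid method in the following form [GLS88]. A solution to a system of linear matrix inequalities can be found in deterministic polynomial time if the solution set lies in a ball of polynomial radius and contains a ball of inverse polynomial radius. All our procedures are clocked. If an input violates a promise, the procedure stops within its usual time bound and returns a default value.

## 3 Correcting a Batch of Queries

Given instances $z_j=u_jv_j$, split at a common cut, the labels we want form the diagonal of the $s$-simple matrix $(f(u_jv_l))$. We recover most entries of this matrix from the oracle, and then infer most of its diagonal.

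We begin with the second step. The argument for covers is a form of Lovász's bound on the independence number by the theta function [Lov79].

**Lemma 1** *There is a deterministic polynomial-time procedure* DIAGONAL *that, given the off-diagonal entries of an $s$-simple $d\times d$ sign matrix $M$, outputs its diagonal with at most $4s\sqrt d$ errors.*

**Proof:** First suppose that $M$ has cover number at most $s$. We find vectors $p^+\in[0,1]^d$ and $p^-=\mathbf 1-p^+$, and symmetric matrices $A^+,A^-$, such that for each sign $b$,

$$A^b\succeq \tfrac1s\,p^b(p^b)^{T},\qquad A^b_{jj}\le3,\qquad A^b_{jl}=0\ \text{ for } j\ne l \text{ unless } M_{jl}=M_{lj}=b .$$

For each $j$ we output a sign $b$ with $p^b_j\ge1/2$.

To see that a solution exists, assign each diagonal entry to a rectangle covering it. This partitions the indices into at most $s$ classes $C$, and $M$ is constant on each $C\times C$. Let $p^b$ indicate the indices with $M_{jj}=b$. Let $A^b=I+\sum_C\mathbf 1_C\mathbf 1_C^T$, summed over the classes of color $b$. By Cauchy–Schwarz, $A^b-p^b(p^b)^T/s\succeq I$. The constraints survive a change of at most $1/(4d)$ in each free variable that keeps $p^+$ in $[0,1]^d$. Thus the ellipsoid method applies.

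Now take any solution, and a class $C$ of color $-b$. The matrix $A^b$ is diagonal on $C\times C$, so

$$\Big(\sum_{j\in C}p^b_j\Big)^2\le s\,\mathbf 1_C^TA^b\mathbf 1_C\le3s|C|.$$

Hence $C$ contains at most $2\sqrt{3s|C|}$ errors. By Cauchy–Schwarz the total is at most $2s\sqrt{3d}\le 4s\sqrt d$.

Next suppose that $M$ has rank at most $s$. Starting with empty sets, maintain disjoint index sets $P,Q$ with $M_{PQ}$ nonsingular. For $j,l\notin P\cup Q$ let

$$S_{jl}=M_{jl}-M_{jQ}M_{PQ}^{-1}M_{Pl}.$$

While $S_{jl}\ne0$ for some $j\ne l$, add $j$ to $P$ and $l$ to $Q$. This preserves nonsingularity and reads only off-diagonal entries. At the end, the Schur complement $S$ is diagonal and has rank at most $s-|P|$. Output the sign of $M_{jQ}M_{PQ}^{-1}M_{Pj}$ for $j\notin P\cup Q$, and $+1$ elsewhere. There are at most $(s-|P|)+2|P|\le2s$ errors. ■

The next lemma deals with the adversary. As in matrix completion [CR09], it uses the trace norm as a convex substitute for simplicity. It uses only a one-sided bound on each answer, so the adversary gains nothing by making selected answers more accurate.

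**Lemma 2** *Let $M$ be an $s$-simple $K\times K$ sign matrix, let $t=s+1$, and let $0<\lambda\le1$. Suppose that $G$ has entries in $[-1,1]$ and $M\circ G\ge\gamma J+\Xi$ for some $\Xi$ with $\|\Xi\|\le\lambda K$. There is a deterministic procedure* CLEAN *that, given $G$, $s$ and $\lambda$, recovers $M$ with at most $16t^2\lambda K^2/\gamma$ wrong entries. It runs in time polynomial in $K$, $s$ and $1/\lambda$.*

**Proof:** We first construct matrices $Y^+,Y^-$ such that $Y^b$ is at least $1$ where $M=b$ and is $0$ elsewhere. Each will be a sum of at most $t$ matrices $ac^T$ with $a,c\in[-1,1]^K$. For a cover, add the indicators of the rectangles of color $b$. For rank, take $Y^b=(J+bM)/2$ and expand $M$ in a basis of its rows having maximum volume. The coefficients lie in $[-1,1]$ by Cramer's rule.

Since $X\circ ac^T=\mathrm{diag}(a)\,X\,\mathrm{diag}(c)$, entrywise multiplication by $Y^b$ increases either norm by a factor of at most $t$. In particular $\|Y^b\|_{\rm tr}\le tK$.

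CLEAN finds matrices $X^+,X^-,Z^+,Z^-$ with $X^++X^-\ge J$ and, for each $b$,

$$X^b\ge0,\qquad \|X^b\|_{\rm tr}\le2tK,\qquad b\,X^b\circ G\ge Z^b,\qquad\|Z^b\|\le2t\lambda K .$$

At each entry it outputs a sign $b$ with $X^b_{jl}\ge1/2$.

The choice $X^b=Y^b+\lambda J/4$ and $Z^b=Y^b\circ\Xi-\lambda J/2$ satisfies every constraint with slack at least $\lambda/4$. Both norm constraints have standard semidefinite descriptions, so the ellipsoid method applies.

Now take any solution, fix $b$, and write $X=X^b$ and $Y=Y^{-b}$. Since $Y\ge0$,

$$\langle bX\circ G,Y\rangle\ \ge\ \langle Z^b,Y\rangle\ \ge\ -2t^2\lambda K^2 .$$

On the support of $Y$ we have $bG\le-\gamma J-\Xi$. Since also $X\ge0$,

$$\langle bX\circ G,Y\rangle\ \le\ -\gamma\langle X,Y\rangle+\|\Xi\|\,\|X\circ Y\|_{\rm tr}\ \le\ -\gamma\langle X,Y\rangle+2t^2\lambda K^2 .$$

Thus $\langle X,Y\rangle\le4t^2\lambda K^2/\gamma$. Every entry wrongly labeled $b$ contributes at least $1/2$ to this inner product. Summing over both signs gives the bound. ■

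The strings $u_jv_l$ must be distinct if their faults are to be independent. Call a list of instances a *matching at cut $i$* if its prefixes are distinct and its suffixes are distinct. The following observation will show that every large set contains a large matching.

**Observation 1** *Let $K\ge 1$. Suppose that at each cut at most $K$ prefixes and at most $K$ suffixes are marked. Then at most $2nK^2$ instances have a marked prefix or a marked suffix at every cut.*

**Proof:** Also mark the empty prefix at cut $0$ and the empty suffix at cut $n$. Given such an instance, take the largest $i<n$ at which its prefix is marked. Its suffix at cut $i+1$ is then marked. The instance is determined by $i$, this prefix, one bit, and this suffix. ■

For a matching $(u_jv_j)_j$, define its *noise matrix* by $\Xi_{jl}=\xi(u_jv_l)-\mathbf E\,\xi(u_jv_l)$.

**Lemma 3** *Fix $K$ and let $L=n+\ln(1/\delta)$. With probability at least $1-\delta$, every matching of size $K$ at every cut has $\|\Xi\|\le7\sqrt{KL}$.*

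**Proof:** For a fixed matching and unit vectors $x,y$, Hoeffding's inequality gives $\Pr[x^T\Xi y>a]\le e^{-a^2/2}$. The unit sphere has a $1/4$-net of size at most $9^K$, and $\|\Xi\|$ is at most twice the largest value of $x^T\Xi y$ over net points. There are at most $(n+1)2^{nK}$ choices of a cut and a matching. Taking $a^2=12KL$ bounds the total failure probability by $(n+1)2^{nK}81^Ke^{-6KL}\le\delta$. ■

Given an accuracy $0<\alpha\le1$, set

$$d=\lceil(16s/\alpha)^2\rceil,\qquad \lambda=\frac{\alpha\gamma}{128(s+1)^2d^2}.$$

Let $K$ be the least prime exceeding $49L/\lambda^2$, and let $B(\alpha)=2nK^2$. Note that $K>d$. The correction procedure is shown in Figure 1.

```
CORRECT-BATCH(Z, α):
  While Z contains a matching (u_j v_j), j = 0,...,K-1, at some cut
      Query every u_j v_l and apply CLEAN to the matrix of answers
      For each progression a, a+e, ..., a+(d-1)e (mod K) with e ≠ 0
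          Apply DIAGONAL to the principal submatrix on these indices
          Record its d outputs as votes
      Label each u_j v_j by the majority of its votes and remove it from Z
  Label the rest of Z with +1
```

Figure 1: Labeling a set $Z$ of instances with a semi-random oracle.

**Theorem 1** *Let $f$ be in $\mathrm{COV}(s)$ or $\mathrm{RANK}(s)$. With probability at least $1-\delta$ over $\xi$, for every set $Z$ and every adversary,* CORRECT-BATCH *mislabels at most $\alpha|Z|+B(\alpha)$ instances. Both $B(\alpha)$ and the time per instance and matching computation are polynomial in $n,s,1/\gamma,1/\alpha,\log(1/\delta)$ and, for the time only, $|Z|$.*

**Proof:** Assume the event of Lemma 3. At each cut, view $Z$ as the edge set of a bipartite graph on prefixes and suffixes. Maximum matchings can be found in polynomial time. When the loop ends, König's theorem gives each of these graphs a vertex cover of size less than $K$. By Observation 1, at most $B(\alpha)$ instances remain.

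Consider one matching. Its noise matrix has norm at most $\lambda K$, so by Lemma 2 at most an $\alpha/(8d^2)$ fraction of the cleaned entries are wrong. Any two positions of a random progression form a uniformly random ordered pair of distinct indices. Therefore at most an $\alpha/4$ fraction of the progressions meet a wrong off-diagonal entry.

On each other progression, Lemma 1 shows that at most a $4s/\sqrt d\le\alpha/4$ fraction of the votes are wrong. So at most an $\alpha/2$ fraction of all votes are wrong. Every index receives equally many votes, and hence at most $\alpha K$ majorities are wrong. ■

## 4 Learning Functions of Small Cover Number or Rank

Theorem 1 labels instances by consulting the oracle, whereas a hypothesis must work without it. We first build such a hypothesis from a perfect oracle, and then replace that oracle by the semi-random one.

### 4.1 Panels

A *panel at cut $i$* is a list of $1600s^2$ slots. One slot is empty, and the others hold instances $u_jv_j$ split at cut $i$. To predict the label of $uv$, the panel places it in the empty slot, applies DIAGONAL to the resulting matrix, and returns the output for that slot. The prediction depends only on the values

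$$f(uv_j),\qquad f(u_jv),\qquad f(u_jv_l).$$

A *committee* is a majority vote of $5n$ panels at the same cut.

### 4.2 The Basic Framework

The procedure BUILD-HYPOTHESIS, shown in Figure 2, receives a sample $X$ and a perfect membership oracle. It constructs one committee for each cut, moving from right to left. It obtains every label it needs, including those of $X$, by membership queries. For a function of no variables it simply asks one query.

```
BUILD-HYPOTHESIS(X):
  V_n ← {empty string}
  For i = n-1 down to 0
      Y_i ← { x_1...x_{i+1} v : x ∈ X, v ∈ V_{i+1} }
      Give every instance of Y_i weight 1
      Repeat 5n times
          Draw panels at cut i (empty slot uniform, other slots independent
              and proportional to weight) until one has weighted error ≤ 1/5
          Add it to committee i and double the weights of its mistakes
      U_i, V_i ← the prefixes and suffixes appearing in committee i
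      Store f(uv) for u ∈ U_i and v ∈ V_i ∪ {0,1}V_{i+1}
  Return the committees and the stored values
```

Figure 2: Building a hypothesis with a perfect membership oracle.

The hypothesis reads an input $x$ from left to right. It maintains estimates $\rho_i(v)$ of $f(x_1\cdots x_iv)$ for all $v\in V_i$. The values of $\rho_0$ are stored. To obtain $\rho_{i+1}(v)$, it applies committee $i$ to the instance with prefix $u=x_1\cdots x_i$ and suffix $x_{i+1}v$, using $\rho_i(v_j)$ in place of $f(uv_j)$. Every other value the committee needs is stored. The output is the single entry of $\rho_n$.

A related use of predictions as data for the next block of variables appears in Gheorghiu's algorithm for the uniform distribution [Ghe27].

### 4.3 Handling Faulty Membership Queries

CORRECT-BATCH may fail on any particular instance, so it cannot serve a single run of BUILD-HYPOTHESIS. We therefore divide the instance space into many subcubes of small probability and run one copy on each. Different copies ask different queries, and a wrong label harms only the copy that receives it.

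Apply Lemma 5 below with $\epsilon'=\epsilon/4$ and $\delta'=\delta2^{-n-2}$, and let $m_0$ and $q$ be the resulting sample size and time bound. Set

$$\alpha=\frac{\epsilon}{16qn},\qquad \beta=\frac{\epsilon}{8qB(\alpha)},$$

where CORRECT-BATCH is given confidence parameter $\delta/4$. The algorithm is shown in Figure 3.

```
LEARN(ε, δ):
  Draw a first sample of size O((n + log(1/δ)) / β²)
  Grow a prefix tree, splitting w if |w| < n and w has frequency > β
  Label each leaf of frequency > β (a single instance) from the sample
  Draw a second sample of size O(n(m_0 + n + log(1/δ)) / (εβ))
  For each other leaf w that receives at least m_0 new examples
      Start BUILD-HYPOTHESIS for f_w on the first m_0 of them
  Repeat q times
      Collect the next query of every running copy into a set Z
      Answer these queries with CORRECT-BATCH(Z, α)
  Return the tree with the copies' hypotheses, and +1 at unlabeled leaves
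```

Figure 3: PAC learning with a semi-random oracle.

## 5 Analysis

### 5.1 Correctness of BUILD-HYPOTHESIS with a perfect oracle

The next lemma is a leave-one-out argument in the manner of [HLW94]. We then apply boosting [Fre95] and Occam's razor [BEHW87].

**Lemma 4** *For any weights on $Y_i$, a random panel has weighted error at most $1/5$ with probability at least $1/2$.*

**Proof:** Fill the empty slot with an independent test instance. All slots are now independent and identically distributed, and the test position is uniform and independent of their contents. By Lemma 1, DIAGONAL errs on at most $160s^2$ of the $1600s^2$ positions. So the expected error of the panel is at most $1/10$, and Markov's inequality finishes the proof. ■

**Lemma 5** *Let $f$ be in $\mathrm{COV}(s)$ or $\mathrm{RANK}(s)$ and have at most $n$ variables. There are $m_0$ and $q$, polynomial in $n,s,1/\epsilon'$ and $\log(1/\delta')$, with the following property. Given $m_0$ examples from any distribution and a perfect oracle,* BUILD-HYPOTHESIS *takes at most $q$ steps, and with probability at least $1-\delta'$ its hypothesis has error at most $\epsilon'$.*

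**Proof:** Allow $\lceil\log_2(10n^2/\delta')\rceil$ draws for each of the $5n^2$ panels. By Lemma 4, all are found with probability at least $1-\delta'/2$.

Each round multiplies the total weight of $Y_i$ by at most $6/5$. The final total is therefore at most $2^n(6/5)^{5n}<2^{5n/2}$. An instance on which half the panels erred would alone have weight at least $2^{5n/2}$. Thus committee $i$ is correct on all of $Y_i$. By induction on $i$, all the estimates $\rho_i$ are correct for every $x\in X$. So the hypothesis is consistent with the sample.

Each $U_i$ and $V_i$ has at most $8000ns^2$ elements. Hence the hypothesis is described by $\Lambda=\mathrm{poly}(n,s)$ bits, whatever the size of $X$. Take $m_0=\lceil(\Lambda+\ln(2/\delta'))/\epsilon'\rceil$. The probability that some such hypothesis is consistent and has error above $\epsilon'$ is at most $2^\Lambda e^{-\epsilon'm_0}\le\delta'/2$. Finally, $|Y_i|\le8000ns^2m_0$, so the time is polynomial. ■

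### 5.2 Correctness of LEARN

**Lemma 6** *With probability at least $1-\delta$,* LEARN *returns a hypothesis with error at most $\epsilon$.*

**Proof:** The tree has at most $n/\beta$ internal nodes, and so at most $2n/\beta$ leaves. Define the *ideal run* of a copy to be the run with the same examples and coins but with correct answers. Each of the following events fails with probability at most $\delta/4$.

1. The conclusion of Theorem 1 holds.
2. Every prefix has frequency in the first sample within $\beta/2$ of its probability.
3. Every leaf of probability at least $\epsilon\beta/(8n)$ receives at least $m_0$ examples from the second sample.
4. Every ideal run has error at most $\epsilon/4$ under $\mathcal D$ conditioned on its leaf.

Events 2 and 3 follow from Chernoff bounds and a union bound over all prefixes. For event 4, condition on the leaf in which each example falls. The examples in a leaf are then independent draws from the conditional distribution, and Lemma 5 applies to each of at most $2^n$ leaves. The ideal runs do not depend on the oracle.

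Assume all four events. Leaves labeled from the first sample are correct. Leaves with too few examples have total probability at most $\epsilon/4$. A copy that receives no wrong answer follows its ideal run, so these copies together contribute error at most $\epsilon/4$.

At most $q(2\alpha n/\beta+B(\alpha))$ copies receive a wrong answer. Each has a leaf of probability at most $2\beta$. Their total probability is therefore at most $4q\alpha n+2q\beta B(\alpha)=\epsilon/2$. ■

### 5.3 Time and Sample Complexity

**Theorem 2** *The classes $\mathrm{COV}(s)$ and $\mathrm{RANK}(s)$ are PAC learnable under every distribution, from correctly labeled examples and a semi-random membership oracle with advantage $\gamma$. The time and sample complexity are polynomial in $n,s,1/\gamma,1/\epsilon$ and $\log(1/\delta)$. If no instance has probability above a certain inverse polynomial in these parameters, unlabeled examples suffice.*

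**Proof:** Correctness is Lemma 6. The quantities $m_0$, $q$, $1/\alpha$, $B(\alpha)$ and $1/\beta$ are defined in this order, and each is polynomial in the input parameters and its predecessors. The algorithm runs at most $2n/\beta$ copies for $q$ steps each, and calls CORRECT-BATCH $q$ times. It reads the label of an example only if that instance has frequency above $\beta$. Under event 2, such an instance has probability above $\beta/2$. ■

## 6 Exact Identification

An equivalence oracle can keep returning counterexamples in whichever subcube received a wrong answer. We therefore need to correct queries one at a time. An *$(N,\alpha)$-corrector* receives up to $N$ distinct instances, chosen adaptively. It labels each before seeing the next, receives no feedback, and makes at most $\alpha N$ errors in total.

### 6.1 From Correctors to Exact Identification

We use divide and conquer as in [BBK08]. What matters here is that the cost is linear in the number of errors.

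**Lemma 7** *Let $A$ be a deterministic algorithm that exactly identifies every restriction $f_w$ within $q$ steps from equivalence queries and perfect membership queries. Let $\alpha=1/(4nq)$ and $N>2q$. Given an $(N,\alpha)$-corrector, $f$ can be exactly identified with at most $N$ equivalence queries and $\mathrm{poly}(n,N)$ additional time.*

**Proof:** Maintain a prefix tree, initially a single leaf, with a copy of $A$ learning $f_w$ at each leaf $w$. At depth $n$, use the learner that guesses a constant and changes it after a counterexample. Send membership queries to the corrector, storing its answers for reuse. When every copy is waiting on an equivalence query, submit the combined hypothesis and pass the counterexample to the copy that owns it.

We may assume that $A$ halts only after hearing "yes". If a copy halts otherwise, or needs more than $q$ steps, split its leaf and start two new copies.

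A leaf is split only if its copy received a wrong label, and each instance has $n$ proper prefixes. After $E$ wrong labels the tree therefore has at most $1+2nE$ nodes. While the corrector has seen at most $N$ instances, all copies together have taken at most $q(1+2n\alpha N)=q+N/2<N$ steps. So the corrector is never exhausted, and one of the first $N$ equivalence queries is answered "yes". ■

### 6.2 Functions of Small Rank

**Lemma 8** *For $f\in\mathrm{RANK}(s)$ and $0<\alpha\le 1$, there are $N\ge1/\alpha$ and a procedure that is an $(N,\alpha)$-corrector with probability at least $1-\delta$. Both $N$ and the running time are polynomial in $n,s,1/\gamma,1/\alpha$ and $\log(1/\delta)$.*

**Proof:** Define, in order,

$$\theta=\frac1{\lceil4(n+1)s/\alpha\rceil},\qquad d=\frac{20s}{\theta},\qquad \alpha'=\frac1{20(d+1)^2},\qquad R=\frac{B(\alpha')}{\alpha'\theta},$$

and then $c=\lceil4nR/\alpha\rceil$, $N=cR$ and $T=\theta N=cB(\alpha')/\alpha'$. Assume the conclusion of Theorem 1 for accuracy $\alpha'$ and confidence parameter $\delta/2$.

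For each cut we keep a list of prefixes and a list of suffixes, both initially empty. Given $z$, find a cut $z=uv$ at which $u$ and $v$ each occur fewer than $c$ times in their lists. If there is none, answer $+1$.

Otherwise let the lists be $u_1,\dots,u_\ell$ and $v_1,\dots,v_\ell$, and put $u_0=u$ and $v_0=v$. We label the sequence $(u_jv_l)_{l\ge1}$ for each $j\ge0$, and also the sequence $(u_jv_0)_{j\ge1}$. No instance occurs more than $c$ times in a sequence. So we can split each sequence into $c$ sets and apply CORRECT-BATCH, making at most $\alpha'\ell+cB(\alpha')$ errors in that sequence. Call the resulting entries $M_{jl}$.

A *trial* draws lists $P,Q$ of $d$ independent uniform indices from $\{1,\dots,\ell\}$. It solves $y^TM_{PQ}=M_{0Q}$ and returns the sign of $y^TM_{P0}$, or returns $+1$ if this cannot be done. We answer with the majority of $O(\log(N/\delta))$ trials, and then append $u$ and $v$ to the lists.

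Call $u$ *well spanned* if every subspace that omits its row, in the true cut matrix, also omits the rows of at least $T$ entries of the prefix list. Define this for $v$ using columns. Suppose both are well spanned, so that $T\le\ell\le N$.

Until the drawn rows span row $u$, each draw increases their dimension with probability at least $T/\ell\ge\theta$. The expected number of draws needed is thus at most $s/\theta$. By Markov's inequality, $P$ fails to span row $u$ with probability at most $1/20$. The same holds for $Q$ and column $v$. Each entry used in the trial is wrong with probability at most $2\alpha'$, so some entry is wrong with probability at most $1/10$.

If none of these failures occurs, then $y$ exists, and column $v$ is a combination of the columns in $Q$ with some coefficient vector $\mu$. Hence

$$y^TM_{P0}=y^TM_{PQ}\,\mu=M_{0Q}\,\mu=f(uv).$$

Each trial is therefore correct with probability at least $4/5$. The trials use fresh coins after the oracle has answered. So, with probability at least $1-\delta/2$, we are correct whenever $u$ and $v$ are both well spanned.

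It remains to count the other instances. At each cut at most $N/c=R$ prefixes and $R$ suffixes reach multiplicity $c$. By Observation 1, at most $2nR^2\le\alpha N/2$ instances have no usable cut.

Now fix a cut and imagine $T$ bins, initially empty, that hold entries of the prefix list. If $u$ is not well spanned, some subspace omits its row and contains all but fewer than $T$ entries. It then contains an entire bin. Put $u$ in that bin. The rows in each bin stay linearly independent, so this happens at most $sT$ times. Counting suffixes as well, and summing over cuts, gives at most $2(n+1)sT\le\alpha N/2$ further instances. ■

**Theorem 3** *With probability at least $1-\delta$, any $f\in\mathrm{RANK}(s)$ is exactly identified from equivalence queries and a semi-random membership oracle with advantage $\gamma$, in time polynomial in $n,s,1/\gamma$ and $\log(1/\delta)$.*

**Proof:** Beimel et al. [BBB+00] deterministically learn any function $\{0,1\}^*\to\mathbb Q$ from membership and equivalence queries. Their time is polynomial in the rank of its Hankel matrix and the lengths of the counterexamples and answers. Extend $f_w$ by zero on strings of other lengths. Its Hankel rank is then at most $(n+1)s$. We submit the sign of each hypothesis, since a counterexample to the sign is also a counterexample to the hypothesis. Now apply Lemmas 7 and 8. ■

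For $k$-term DNF we take $s=2^k$. Once the target is identified, our hypothesis serves as a perfect membership oracle. We can then run the variant of the Blum–Rudich algorithm described in [GM92], which outputs an equivalent $k$-term DNF formula in expected time $n2^{O(k^2)}$. Thus for $k=O(\sqrt{\log n})$ we also obtain a $k$-term final hypothesis in expected polynomial time.

### 6.3 Functions with Small DNF and CNF

Let $f$ have a DNF and a CNF with $m$ terms and clauses in total. These give $m$ monochromatic subcubes covering $\{0,1\}^n$. For each $z$, fix one of them, $C(z)$, that contains $z$.

An *$r$-cube* is a subcube of dimension $r$. It is *bad* if the sum of $\xi$ over it is at most $0$. By Hoeffding's inequality this has probability at most $\exp(-\gamma^22^r/2)$. An instance is *$r$-tainted* if it lies in a bad $r$-cube. On a monochromatic cube that is not bad, the sum of the oracle's answers has the correct sign.

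The procedure in Figure 4 keeps a set $W$ of witnesses, initially empty. Balls and distances below are in the Hamming metric.

```
WITNESS_r(z):
  For each x ∈ W and each instance y previously given to this procedure
      Δ ← the coordinates on which z differs from both x and y
      If |Δ| ≥ r
          σ ← sum of the oracle's answers on the r-cube through z
              whose free coordinates are the first r elements of Δ
          Reject the pair (x,b) for each sign b with bσ ≤ 0
  If some pair (x,b) with x ∈ W was not rejected in this call, Return b
  Add z to W and Return +1
```

Figure 4: Labeling instances one at a time.

**Lemma 9** *If at most $\tau$ of the instances given to* WITNESS$_r$ *are $r$-tainted, its errors lie in at most $(m+\tau)m(n+2)$ balls of radius $2r$.*

**Proof:** Let $z$ be untainted. If $x$ or $y$ lies in $C(z)$, then so does the cube that is queried, and $\sigma$ has sign $f(z)$. Hence $(x,f(z))$ is never rejected for a witness $x\in C(z)$. So $z$ is added to $W$ only when $C(z)$ contains no witness. At most $m$ untainted instances are added, and $|W|\le m+\tau$. Give each tainted or added instance its own ball, which uses at most $m+\tau$ balls.

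Every other error $z$ comes from an unrejected pair $(x,-f(z))$. Assign it the type $(x,C(z),\mathrm{dist}(z,x))$. There are at most $(m+\tau)m(n+1)$ types.

Let $y$ be the first error of some type and $z$ a later one. Since $y\in C(z)$ and the pair was not rejected, $|\Delta|<r$. The coordinates on which $z$ and $y$ differ consist of $\Delta$, where $y$ agrees with $x$, and a set $\Delta'$, where $z$ agrees with $x$. Since $z$ and $y$ are equally far from $x$, we have $|\Delta|=|\Delta'|$. Thus $\mathrm{dist}(z,y)<2r$, and one ball suffices for each type. ■

To exclude bad cubes everywhere we need $r$ of order $\log n$. Inside a single ball a much smaller $r$ suffices, so we use the procedure at two scales.

**Theorem 4** *Let $n\ge4$, and let $f$ have a DNF and a CNF with at most $m$ terms and clauses in total, where $m$ is known. With probability at least $1-2^{-n}$, $f$ is exactly identified from equivalence queries and a semi-random membership oracle with advantage $\gamma$, in time*

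$$\mathrm{poly}(m)\cdot n^{O(\log\log n+\log(1/\gamma))}.$$

**Proof:** Let $r_1$ be least with $\gamma^22^{r_1}\ge6n$. The probability that some $r_1$-cube is bad is at most $3^ne^{-3n}\le2^{-n-1}$. Assume that none is.

Let $r_2$ be the smaller of $r_1$ and the least $r$ with $\gamma^22^r\ge2(9r_1+1)\ln(n+1)$. Then $r_2=O(\log\log n+\log(1/\gamma))$. We claim that, except with probability $2^{-n-1}$, every ball of radius $8r_1$ contains at most $\tau=2n(n+1)^{2r_2}$ instances that are $r_2$-tainted.

This is immediate if $r_2=r_1$. Otherwise, such a ball meets at most $(n+1)^{9r_1}$ cubes of dimension $r_2$, and each is bad with probability at most $(n+1)^{-9r_1-1}$. Disjoint cubes are bad independently. So the probability that some ball meets $2n+1$ disjoint bad cubes is at most $2^n(n+1)^{-2n-1}\le2^{-n-1}$.

When this does not happen, take a maximal disjoint family among the bad cubes meeting a given ball, and choose one point from each member. Every tainted instance in the ball is within distance $2r_2$ of one of these at most $2n$ points. This proves the claim. By Lemma 9, a copy of WITNESS$_{r_2}$ whose inputs lie in one ball of radius $8r_1$ makes at most

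$$E=(m+\tau)\,m\,(n+2)(n+1)^{2r_2}$$

errors.

Given $\alpha$, set $Q=\lceil2E/\alpha\rceil$ and $N=\lceil2m^2(n+2)Q/\alpha\rceil$. Our corrector keeps one global copy of WITNESS$_{r_1}$ and a list of *open* balls of radius $8r_1$, each with its own copy of WITNESS$_{r_2}$. An instance lying in an open ball is sent to the first such ball. Any other instance $z$ is sent to the global copy. If at least $Q$ of the instances seen so far, including this $z$, lie within distance $4r_1$ of it, we then open a ball centered at $z$.

The centers are more than $8r_1$ apart, so the balls of radius $4r_1$ around them are disjoint. Thus at most $N/Q$ balls are opened, and their copies make at most $EN/Q\le\alpha N/2$ errors.

By Lemma 9, the errors of the global copy lie in at most $m^2(n+2)$ balls of radius $2r_1$. Once $Q$ instances from such a ball have been sent to the global copy, an open ball contains all of it. So the global copy makes at most $m^2(n+2)Q\le\alpha N/2$ errors.

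We therefore have an $(N,\alpha)$-corrector. Bshouty's deterministic algorithm [Bsh95] identifies any function from perfect membership and equivalence queries in time polynomial in $n$ and its DNF and CNF sizes. Restriction does not increase these sizes, so Lemma 7 applies with $q=\mathrm{poly}(n,m)$. The total time is polynomial in $n$, $N$ and $2^{r_1}$, which gives the stated bound. ■

## 7 Concluding Remarks

We have shown that functions of small cover number or small real rank remain PAC learnable in polynomial time when an adversary controls the membership answers on a random set of instances. The proof of Lemma 6 uses only closure under prefix restrictions, a noise-free learner, and a batch corrector. It therefore applies to any other class that has all three.

Our results on exact identification are less complete. The bound for CDNF is slightly superpolynomial in $n$, and we do not know how to exactly identify all of $\mathrm{COV}(s)$ in polynomial time, even with a perfect oracle. It is also essential that the rectangles cover both colors. Covering only the positive entries would include all DNF formulas, which are hard to learn with membership queries under cryptographic assumptions [AK91, DV21].

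Finally, the rank argument in Lemma 1 works over every field, but Lemma 2 depends on the reals. It would be interesting to determine whether functions of small rank over a finite field are learnable with an incomplete membership oracle.
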